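# Worst-Case Error Growth in Regression Methods for Options with Several Exercise Modes

Claude

*Autonomous unpublished manuscript*

***Abstract*—Tsitsiklis and Van Roy proved that least-squares value iteration, weighted by the risk-neutral distribution of the state, prices an option with $N$ exercise dates to within $\sqrt N$ times the best error that the features allow. We determine how much of this guarantee survives when the holder makes several decisions. A contract is described by a finite directed graph of modes, and we take the worst case over Markov state processes, cash flows, and date-dependent linear features shared by the modes. If no two mutually reachable modes can reach a third, the factor $\sqrt N$ becomes a factor of exact order $N^{L/2}$, where $L$ is an explicit integer read from the graph. For every other graph, the factor is exponential in $N$, and for switching among $M\ge 3$ modes we find its exact base. With exact features and bounded conditional variances, the same condition decides whether polynomially many simulated trajectories suffice in the worst case. Exponential growth also occurs in the Black–Scholes model, with log-price polynomials of any fixed degree at least two, for a suitably chosen three-mode contract that pays at most one.**

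## I. Introduction

Many contracts ask more of their holder than a single decision to exercise. A compound option is exercised in stages, a power plant is switched among operating regimes, and a mine can be closed, reopened, or abandoned [4]. In each case the contract is in one of finitely many *modes*. The holder moves it from mode to mode, while the market evolves independently of these moves.

When the market has many state variables, such contracts are commonly priced by regression. Working backward from expiration, one fits a linear combination of features to the continuation value of each mode. For a single exercise right, Tsitsiklis and Van Roy [9] explained when this is safe. With arbitrary regression weights, the error can grow exponentially in the number $N$ of dates. With weights given by the distribution of the state process, it is at most $\sqrt N\epsilon$, where $\epsilon$ bounds the distance from the true continuation values to the span of the features.

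Because the holder does not influence the market, the same weights are available for every contract with modes. For which contracts do they still control the error? We answer this question for every finite graph of permitted moves, in the worst case over state processes, cash flows, and features.

The dividing line is whether a reversible decision coexists with a further one. If two modes can be reached from each other, and a third can be reached from them, the error can grow exponentially. For switching among $M\geq 3$ modes, the exact base is

$$\rho_M=\frac12\left(1+\sqrt{\frac{2\lfloor M^2/4\rfloor}{M}}\right),\tag{1}$$

so that $\rho_3\approx1.077$ and $\rho_8=3/2$. For all remaining graphs, the worst error has exact order $N^{L/2}\epsilon$, for an explicit integer $L$. When all moves are irreversible and lead to one absorbing mode, $L$ is the largest number of successive moves. Each stage of exercise then costs a factor $\sqrt N$, and the bound in [9] is the case $L=1$.

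Regression for switching problems was developed by Carmona and Ludkovski [5], following [7] and [9]. Convergence results for control problems appear in [2] and [3], and for swing options in [11]. Applied mode by mode, the argument of [9] loses a factor of up to $\sqrt M$ at every date. Bounds polynomial in $N$ were obtained for switching in [1] with piecewise constant features, for which regression does not expand the maximum norm. We know of no earlier work that determines when general features admit a polynomial bound, or that gives matching lower bounds for several modes.

Instability itself is familiar in reinforcement learning. Gordon [6] traced it to the ability of regression to overshoot, and the three-point fit in our first example goes back to him. Thrun and Schwartz [8] observed that maximization turns fitting errors into upward bias. Wang, Foster, and Kakade [10] proved exponential amplification for off-policy data. In our setting the market state has exactly the right distribution, and the amplification comes from the graph.

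Section II defines the contracts and the algorithm. Section III gives examples of exponential growth with standard features. Sections IV and V prove the polynomial and exponential halves of the classification. Section VI treats finitely many simulated trajectories, and Section VII concludes.

## II. Pricing Contracts with Several Modes

### A. Value Iteration

Let $x_0,\ldots,x_N$ be a Markov process under the risk-neutral measure, with $x_0$ fixed. We write $\pi_n$ for the law of $x_n$, $\|\cdot\|_n$ for the norm of $L^2(\pi_n)$, and

$$(P_nf)(x)=E[f(x_{n+1})\mid x_n=x].$$

A prime denotes transposition, and $|\cdot|$ is the Euclidean norm.

An *exercise graph* $\Gamma$ is a directed graph on $M$ modes, with arcs between distinct modes. Let $\Gamma(i)$ consist of $i$ and its successors. At each date $n=1,\ldots,N$, a holder in mode $i$ selects $j\in\Gamma(i)$ and receives the discounted cash flow $g_n(x_n,i,j)$. The value $-\infty$ marks a choice as unavailable. For a function $Q=(Q^1,\ldots,Q^M)$ of the state, let

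$$(T_nQ)^i(x)=\max_{j\in\Gamma(i)}\{g_n(x,i,j)+Q^j(x)\}.$$

The continuation values are given by $Q_N=0$ and $Q_n=P_nT_{n+1}Q_{n+1}$. The price in mode $i$ is the number $Q_0^i=Q^i_0(x_0)$.

### B. Approximations

Let $V_n$ be the span of finitely many features, common to all modes, and let $\Pi_n$ be the orthogonal projection onto $V_n$ in $L^2(\pi_n)$. The following is assumed throughout.

*Assumption 1:*

1) At every date, state, and mode, some choice is available.
2) The features and the finite parts of the cash flows are square integrable.
3) The space $V_0$ consists of the constants.

The idealized algorithm of [9], applied to each mode, is

$$\tilde Q_N=0,\qquad \tilde Q_n=\Pi_nP_nT_{n+1}\tilde Q_{n+1}.\tag{2}$$

Put $e_n=\tilde Q_n-Q_n$, $z_n=\Pi_nQ_n-Q_n$, and $\epsilon=\max_{n,i}\|z_n^i\|_n$. We study the *amplification factor* $A_\Gamma(N)$, the smallest number such that

$$\max_i|\tilde Q_0^i-Q_0^i|\le A_\Gamma(N)\,\epsilon$$

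for all state processes, cash flows, and features. Any dependence of these on the date can be absorbed by appending the date to the state. The letter $C$ denotes positive constants that depend only on $\Gamma$.

### C. The Error Recursion

At every state, $(T_n\tilde Q_n-T_nQ_n)^i$ lies between the smallest and the largest of the numbers $e_n^j$, $j\in\Gamma(i)$. It is therefore a convex combination of these two. Hence there are stochastic matrices $\theta_n(x)$, with row $i$ supported on $\Gamma(i)$, such that

$$e_n=\Pi_nP_n\theta_{n+1}e_{n+1}+z_n.\tag{3}$$

The components of $z_n$ are orthogonal to $V_n$, and $\|P_nf\|_n\le\|f\|_{n+1}$ by Jensen's inequality. The Pythagorean argument of [9] then gives, for every $\lambda\in\Re^M$,

$$\|\lambda'e_n\|_n^2\le\|\lambda'\theta_{n+1}e_{n+1}\|_{n+1}^2+\|\lambda'z_n\|_n^2.\tag{4}$$

## III. Error Growth Under Trajectory Distributions

Consider three modes $a,b,c$, with arcs $a\to b$, $b\to a$, and $a\to c$. Let $y_n$ be a Markov process with $y_0$ fixed, and let $x_n=(y_{n-1},y_n)$ for $n\ge1$. Fix sets $D_1,\ldots,D_{N-1}$. At each date the holder selects $a$ or $b$ at no cost. However, if $a$ is selected at date $n$ and $y_n\in D_n$, the contract is knocked out: its next move must be to $c$. A contract that survives pays one at date $N$.

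Always selecting $b$ is optimal, so $Q_0^b=1$. The true continuation values depend only on $y_n$, and we use features of $y_n$ that include the constants.

Let $f_{N-1}=1$, and for $n<N-1$ let $f_n=P_n\max(\tilde Q_{n+1}^a,\tilde Q^b_{n+1})$. Then $\tilde Q^c_n=0$ and

$$\tilde Q_n^b=\Pi_nf_n,\qquad \tilde Q_n^a=\Pi_nf_n-\Pi_n(1_{D_n}f_n).$$

Write $t^-=\max(-t,0)$ and $t^+=\max(t,0)$. Since $\Pi_n$ preserves means,

$$E[f_{n-1}]=E[f_n]+E\big[(\Pi_n(1_{D_n}f_n))^-\big],\qquad 1\le n\le N-1.\tag{5}$$

The computed price is $\tilde Q_0^b=E[f_0]$.

### A. A Three-Point Example

Let $y_1,y_2,\ldots$ be independent and uniform on $\{1,2,3\}$. Take $D_n=\{3\}$, and use the features $1$ and $y$. Each $f_n$ is constant. The least-squares line through the values $(0,0,1)$ has values $(-1/6,1/3,5/6)$, so (5) gives

$$\tilde Q_0^b=(19/18)^{N-1}.$$

With 250 dates, a contract worth one is priced at about $7\times10^5$.

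### B. Gaussian Models with Polynomial Features

Neither independence nor a poor basis is essential. The next result covers the log-prices in a Black–Scholes model, and its rate does not depend on the volatilities or on the spacing of the dates.

*Theorem 1:* Suppose that each $y_n$, $n\ge1$, has a nondegenerate Gaussian law on $\Re^d$, and that the features span the polynomials of total degree at most $p$, where $p\ge2$. There is an $\eta>0$, depending only on $d$ and $p$, such that for every $N$ some choice of $D_1,\ldots,D_{N-1}$ gives

$$\tilde Q_0^b\ge(1+\eta)^{N-1}.$$

*Proof:* Fix a date $n$. An affine change of variables preserves the feature space, so we may assume that $y_n$ is a standard Gaussian vector $Y$. Let $\phi$ be a vector of orthonormal polynomials spanning the features, with $\phi_1=1$. Let $\mathcal S$ be the closure of $\{\phi(y)/|\phi(y)|:y\in\Re^d\}$.

For every $v\in\mathcal S$, the nonzero polynomial $v'\phi$ is negative on a set of positive probability. To see this, suppose first that $v=\phi(y)/|\phi(y)|$. We have $E[\phi(y)'\phi(Y)q(Y)]=q(y)$ for every $q$ in the feature space, and therefore $E[v'\phi(Y)\,|Y-y|^2]=0$. Any other $v\in\mathcal S$ is a limit along $|y|\to\infty$. In that case $v_1=0$, and $E[v'\phi(Y)]=0$.

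Thus each $v\in\mathcal S$ satisfies $v'E[\phi(Y)1_U(Y)]<0$ for some set $U$. Recall that $(\Pi_n1_U)(y)=\phi(y)'E[\phi(Y)1_U(Y)]$, and that $|\phi(y)|\ge1$. By compactness of $\mathcal S$, there are sets $U_1,\ldots,U_J$ and a number $\delta>0$ such that

$$\min_{j}\,(\Pi_n1_{U_j})(y)\le-\delta\qquad\text{for all }y.$$

Here $J$ and $\delta$ depend only on $d$ and $p$.

The function $f_n$ is determined by the sets with later dates, so we can choose the sets backward in time. The $J$ sets $\{f_n>0,\ \Pi_n1_{U_j}\le-\delta\}$ cover $\{f_n>0\}$. Let $D_n$ be one that carries at least a fraction $1/J$ of $E[f_n^+]$, and let $j$ be its index. Since $\Pi_n$ is self-adjoint,

$$E\big[(\Pi_n(1_{D_n}f_n))^-\big]\ge-E[1_{U_j}\Pi_n(1_{D_n}f_n)]=-E[1_{D_n}f_n\,\Pi_n1_{U_j}]\ge\frac\delta J\,E[f_n].$$

Now apply (5), with $\eta=\delta/J$. **Q.E.D.**

## IV. Graphs with Polynomial Growth

Call $\Gamma$ *tame* if there are no three distinct modes of which the first two are reachable from each other and the third is reachable from them. In a tame graph, every mode is of one of three kinds:

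1) An *absorbing* mode has no successor.
2) A mode in a *closed pair* has its partner as its only successor, and conversely.
3) Every other mode is *transient*: once left, it cannot be entered again.

We refer to absorbing modes and closed pairs as *final classes*, of sizes one and two. Let $R(i)$ be the set of modes reachable from $i$, including $i$. Set $\mu(i)=0$ if $R(i)$ contains just one final class. Otherwise, let $\mu(i)$ be the largest size of a final class in $R(i)$.

Define $h(i)=0$ for an absorbing mode, $h(i)=1$ for a mode in a closed pair, and

$$h(i)=1+\max\Big\{\mu(i),\ \max_{i\to j}h(j)\Big\}$$

for a transient mode. The *depth* $L$ of $\Gamma$ is the largest of the numbers $h(i)$ and the sizes of the final classes. The table gives some examples.

| Exercise structure | Depth |
|---|---|
| One exercise right | 1 |
| $k$ rights exercised in sequence | $k$ |
| Switching between two modes | 2 |
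| One irreversible choice between two cash-flow streams | 2 |
| One irreversible choice between a two-mode plant and abandonment | 3 |

Our main result says that the depth determines the order of the error.

*Theorem 2:* If $\Gamma$ is tame and has depth $L$, then for all sufficiently large $N$,

$$C^{-1}N^{L/2}\le A_\Gamma(N)\le CN^{L/2}.$$

The proof occupies the rest of this section.

### A. The Upper Bound

We prove the upper bound in a form that will also apply to samples. Let

$$Z^2=\sum_{n=0}^{N-1}\sum_{i=1}^M\|z_n^i\|_n^2.$$

For algorithm (2), we have $Z\le\sqrt{MN}\,\epsilon$.

*Lemma 1:* Let $\Gamma$ be tame. Let $e_n$ and $z_n$ be any square-integrable functions that satisfy $e_N=0$ and (4), for stochastic matrices $\theta_n$ with row $i$ supported on $\Gamma(i)$. Then $\|e_n^i\|_n\le CN^{(L-1)/2}Z$ for all $n$ and $i$.

*Proof:* Say that a sequence $f_n$ has *order* $k$ if $\max_n\|f_n\|_n\le CN^{(k-1)/2}Z$. We will use the following fact about nonnegative numbers. If $r_N=0$ and

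$$r_n^2\le\Big(\sqrt{r_{n+1}^2+\Delta^2}+\gamma_{n+1}\Big)^2+\zeta_n^2,\qquad n<N,$$

then

$$\max_n r_n\le\sum_n\gamma_n+\Big(N\Delta^2+\sum_n\zeta_n^2\Big)^{1/2}.\tag{6}$$

This follows by induction from $\sqrt{(u+v)^2+w^2}\le u+\sqrt{v^2+w^2}$.

We first treat a final class. Let $\bar e_n$ be the average of the components of $e_n$ over the class. Let $\gamma_n$ be the norm of the change in this average when $e_n$ is replaced by $\theta_ne_n$. For an absorbing mode, $\gamma_n=0$.

For a closed pair $\{j,k\}$, put $u_n=e_n^j-e_n^k$, $p=\theta_n^{jk}$, and $q=\theta_n^{kj}$. Multiplication by $\theta_n$ turns $u_n$ into $(1-p-q)u_n$ and changes $\bar e_n$ by $(q-p)u_n/2$. Moreover,

$$(1-p-q)^2+(q-p)^2=1-2p(1-p)-2q(1-q)\le1.$$

It follows from (4) that

$$\|u_n\|_n^2+4\gamma_{n+1}^2\le\|u_{n+1}\|_{n+1}^2+\|z_n^j-z_n^k\|_n^2.$$

Summing, we find that $u_n$ has order one and that $4\sum_n\gamma_n^2\le2Z^2$. Hence $\sum_n\gamma_n\le\sqrt NZ$. Now (4) and (6), with $\Delta=0$, apply to $\bar e_n$. They show that the order of each error in a final class is at most the size of that class.

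Next, we claim that $e^j_n-e^k_n$ has order $h(i)$ whenever $j,k\in R(i)$. This has been shown for $i$ in a final class. Let $i$ be transient, assume the claim for its successors, and put $S=R(i)\setminus\{i\}$.

By the induction hypothesis, the error of a mode in $S$ differs from that of any final mode it can reach by a sequence of order $h(i)-1$. If $S$ contains several final classes, the errors in these classes have order $\mu(i)\le h(i)-1$. In either case, all differences within $S$ have order $h(i)-1$.

Choose a final class in $S$, with $\bar e_n$ and $\gamma_n$ as above, and let

$$\Delta^2=\max_n\sum_{j\in S}\|e_n^j-\bar e_n\|_n^2\le CN^{h(i)-2}Z^2.$$

Pointwise,

$$\big((\theta_ne_n)^i-\bar e_n\big)^2\le(e_n^i-\bar e_n)^2+\sum_{j\in S}(e_n^j-\bar e_n)^2.$$

By (4), we may therefore apply (6) to $r_n=\|e_n^i-\bar e_n\|_n$, with $\sum_n\zeta_n^2\le2Z^2$. The square root in (6) has order $h(i)$. The sum of the $\gamma_n$ vanishes unless the chosen class is a pair. In that case it has order two, and $h(i)\ge2$. This proves the claim.

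Finally, write $e_n^i=(e_n^i-e_n^j)+e_n^j$, with $j$ a final mode in $R(i)$. Both terms have order $L$. **Q.E.D.**

### B. Contracts with Prescribed Errors

For the lower bounds, the state is drawn once and then held fixed: $x_1=\cdots=x_N=\xi$, where $\xi$ is uniform on a finite set. An error function is then a matrix, with a row for each state and a column for each mode. We measure columns by the root-mean-square norm $\|\cdot\|$.

A *step* transforms such a matrix by the following three operations.

1) In each row, every mode $i$ simultaneously copies the entry of a chosen mode in $\Gamma(i)$.
2) All columns are projected onto a chosen subspace, possibly zero.
3) Each column receives an added vector of norm at most one, orthogonal to that subspace.

An operation that we do not mention is taken to be trivial.

*Lemma 2:* If $s$ steps lead from the zero matrix to a matrix with a column of norm $r$, then $A_\Gamma(N)\ge r/2$ for all $N\ge s+2$.

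*Proof:* Let $u$ and $v$ be unit vectors, with the sign of $v$ chosen so that $\langle u,v\rangle\ge0$. Projecting $u$ onto the line through $u+v$, and then onto the line through $v$, gives $\frac12(1+\langle u,v\rangle)v$. Thus two projections can *turn* a column onto any prescribed line while keeping at least half of its norm.

Pad the given steps with trivial ones, and end with the first of the two projections that turn the large column onto the constants. We obtain $N-1$ steps. They produce matrices $e_{N-1},\ldots,e_1$, using subspaces $V_n$ and added terms $z_n$, and $|E[e_1^i]|\ge r/2$ for some $i$.

Put $z_0=z_N=0$. At date $n\ge2$, make available only the moves that correspond to the copying in the step producing $e_{n-1}$. At date 1, allow only staying. Let an available move from $i$ to $j$ at date $n$ pay $z_n^j(\xi)-z_{n-1}^i(\xi)$.

Backward induction gives $Q_n=-z_n$. Hence $\Pi_nQ_n-Q_n=z_n$ and $\epsilon\le1$. By (3), the errors of the algorithm are the prescribed matrices, and $e_0^i=E[e_1^i]$. **Q.E.D.**

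Since states and dates are finite in number, sufficiently large finite penalties can replace the unavailable moves without changing $Q$ or $\tilde Q$.

### C. The Lower Bound

We now use six states. The essential point is that an error can be passed along an arc and enlarged by a factor of order $\sqrt s$ in about $s$ steps.

*Lemma 3:* Let $i,j,k$ be distinct modes with $i\to j$, and with either $i\to k$ or $j\to k$. Suppose that columns $i$ and $k$ are zero and that column $j$ has norm $r$. For $s\ge4$, at most $s+3$ steps lead to a matrix in which

1) column $i$ has norm at least $r\sqrt s/50$;
2) some successor of $i$ has a zero column;
3) every column that was zero, other than column $i$, is still zero.

*Proof:* We add no vectors, so all steps are linear. Only modes $i$ and $j$ will copy from other modes. We may assume $r>0$, and then the third property is automatic. At the cost of two steps and a factor of two, we may turn column $j$ onto any line. By linearity we may also fix its scale, and we compute with Euclidean norms.

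*Case $i\to k$.* Let column $j$ be $f=(1,1,0,0,0,0)'$. Define $w_0=0$ and $w_t>w_{t-1}$ by $w_t(w_t-w_{t-1})=1/8$. Put

$$v_t=(1/4,\,-1/4,\,w_t,\,0,0,0)'.$$

In step $t$, let $i$ copy $j$ in row 1 and copy $k$ in row 2, and project onto the span of $f$ and $v_t$. Column $j$ is unchanged. By induction, copying makes column $i$ equal to

$$(1,0,w_{t-1},0,0,0)'=f/2+v_t+(1/4,\,-1/4,\,w_{t-1}-w_t,\,0,0,0)'.$$

The last vector is orthogonal to $f$ and $v_t$, so the projection is $f/2+v_t$. Since $w_t^2-w_{t-1}^2\ge1/8$, after $s$ steps column $i$ has norm at least $\sqrt{s/8}=|f|\sqrt s/4$. Column $k$ is still zero.

*Case $j\to k$.* We display only columns $j$ and $i$, in this order. For the moment, we allow column $i$ to start from a nonzero value. In every step, let $i$ copy $j$ in row 1, and let $j$ copy $k$ in row 2. On the first two rows, this turns

$$X=\begin{pmatrix}2&1\\2/\sqrt s&\sqrt s\end{pmatrix}\qquad\text{into}\qquad Y=\begin{pmatrix}2&2\\0&\sqrt s\end{pmatrix}.$$

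We will choose projections that restore $X$ and accumulate the gain in the other four rows. Let

$$H=X'(X-Y)=\begin{pmatrix}4/s&-2\\2&-1\end{pmatrix},\qquad G_t=\operatorname{diag}(33-17t/s,\ s+t),\quad 0\le t\le s.$$

We have $H+H'=\operatorname{diag}(8/s,-2)$. Since $G_t\succeq\operatorname{diag}(16,s)$ and $s\ge4$,

$$v'H'G_t^{-1}Hv\le\frac{(4v_1/s-2v_2)^2}{16}+\frac{(2v_1-v_2)^2}{s}\le\frac9s\,v_1^2+v_2^2$$

for every $v\in\Re^2$. Consequently,

$$(G_t+H)'G_t^{-1}(G_t+H)\preceq G_t+\operatorname{diag}(17/s,-1)=G_{t-1}.$$

Let $E_t\succeq0$ be the right side minus the left side.

Suppose that the last four rows form a $4\times2$ matrix $W_{t-1}$ with $W_{t-1}'W_{t-1}=G_{t-1}$. Matrices of the same size with the same Gram matrix differ by an orthogonal factor. Hence, for some orthogonal $4\times 4$ matrix $O$,

$$W_{t-1}=O\begin{pmatrix}G_t^{-1/2}(G_t+H)\\E_t^{1/2}\end{pmatrix}.\qquad\text{Define}\qquad W_t=O\begin{pmatrix}G_t^{1/2}\\0\end{pmatrix}.$$

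Then $W_t'W_t=G_t$ and

$$X'(Y-X)+W_t'(W_{t-1}-W_t)=-H+H=0.$$

This says that projecting $\binom{Y}{W_{t-1}}$ onto the column space of $\binom{X}{W_t}$ yields $\binom{X}{W_t}$.

Starting from any $W_0$ with Gram matrix $G_0$, we have thus defined $s$ linear steps. Initially, column $j$ has norm at most $\sqrt{38}$ and column $i$ has norm $\sqrt{2s+1}$. At the end, column $i$ has norm $\sqrt{3s+1}$.

If these same steps are started with column $j$ replaced by zero, that column stays zero and the norm of column $i$ cannot increase. By linearity, if they are started with column $i$ replaced by zero, its final norm is at least

$$\sqrt{3s+1}-\sqrt{2s+1}\ge\sqrt s/4.$$

Including the turn, the gain is at least $\sqrt s/(8\sqrt{38})\ge\sqrt s/50$. In one further step, let $j$ copy $k$ in every row, so that column $j$ becomes zero. **Q.E.D.**

*Proof of Theorem 2:* The upper bound follows from Lemma 1. For the lower bound, we begin with two constructions from the zero matrix.

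First, choose any column. Repeatedly project onto its span and add an orthogonal unit vector to it. After $s$ steps it has norm $\sqrt s$, and all other columns are zero.

Second, consider a closed pair $\{j,k\}$, and let $\chi$ be a vector of signs with mean zero. In each step, let both modes copy $j$ where $\chi=1$ and copy $k$ elsewhere, project onto the constants, and add $\chi$ to column $j$. The first step produces the columns $(\chi,0)$. Each later step turns $(t+\chi,t)$ into $(t+\frac12+\chi,\ t+\frac12)$. After $s$ steps, both columns have norm at least $(s-1)/2$.

We can therefore produce a column of norm at least $C^{-1}s^{|F|/2}$ in any final class $F$, with zero columns outside $F$.

We claim that, for each nonabsorbing mode $i$, at most $Cs$ steps produce a matrix with three properties: column $i$ has norm at least $C^{-1}s^{h(i)/2}$, some successor of $i$ has a zero column, and all columns outside $R(i)$ vanish. We use induction on $h(i)$. If $h(i)=1$, the first construction suffices. So let $h(i)\ge2$, in which case $i$ is transient.

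If $h(i)=1+h(j)$ for a successor $j$, apply the claim to $j$. Since $i\notin R(j)$, column $i$ is zero, and the case $j\to k$ of Lemma 3 completes the construction.

Otherwise, $h(j)<\mu(i)\le2$ for every successor $j$. A mode that reaches two final classes has $h\ge2$, so each successor reaches exactly one. Choose a successor $j$ whose final class has size $\mu(i)$, and a successor $k$ with a different final class. Then $i,k\notin R(j)$. Produce a column of norm at least $C^{-1}s^{\mu(i)/2}$ in the final class of $j$, and copy it backward along a path to $j$. The case $i\to k$ of Lemma 3 now completes the construction.

By the definition of $L$, at most $Cs$ steps thus produce a column of norm at least $C^{-1}s^{L/2}$. Take $s$ proportional to $N$ and apply Lemma 2. **Q.E.D.**

## V. Graphs with Exponential Growth

We now show that the mechanism of Section III-A is present in every graph that is not tame. We also identify the largest possible rate for a given number of modes.

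*Theorem 3:* Let $\rho_M$ be given by (1). If $\Gamma$ is not tame, then for all sufficiently large $N$,

$$C^{-1}(19/18)^{N/(M+1)}\le A_\Gamma(N)\le C\rho_M^N.$$

If $\Gamma$ is the complete graph on $M\ge3$ modes, then also $A_\Gamma(N)\ge C^{-1}\rho_M^N$.

*Proof:* *The upper bound.* For $v\in\Re^M$, let $\operatorname{osc}v=\max_iv_i-\min_iv_i$, and let $v^\circ$ be $v$ minus its average. With $\beta=2\rho_M-1$,

$$(\operatorname{osc}v)^2\le2|v^\circ|^2\le\beta^2(\operatorname{osc}v)^2.$$

The second inequality holds because the convex function $|v^\circ|^2$ is maximized over $[0,1]^M$ at a vertex. At a vertex with $k$ ones, its value is $k(M-k)/M$.

Write $\Pi_n=(I+U)/2$, where $U$ is a reflection. This reflection is an isometry and commutes with centering across modes. Hence $\|\operatorname{osc}Uf\|_n\le\beta\|\operatorname{osc}f\|_n$, and

$$\|\operatorname{osc}\Pi_nf\|_n\le\rho_M\|\operatorname{osc}f\|_n.$$

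Neither $\theta_{n+1}$ nor $P_n$ increases this seminorm. With $\omega_n=\|\operatorname{osc}e_n\|_n$, equation (3) gives

$$\omega_n\le\rho_M\,\omega_{n+1}+\sqrt{2M}\,\epsilon,\qquad\|e_n^i\|_n\le\|e_{n+1}^i\|_{n+1}+\omega_{n+1}+\epsilon.$$

Since $\rho_M>1$ for $M\ge3$, summation yields the bound.

*The general lower bound.* There is a simple directed cycle from which at least three modes, counting its own, can be reached. If an arc $a\to c$ leads from this cycle to a mode outside it, let $B$ be the set of modes on the cycle. Otherwise, the cycle has at least three modes. In that case let $a\to c$ be one of its arcs, and let $B$ be the cycle without $c$.

Consider a row with entry $y$ at $a$, entry $t$ on the rest of $B$, and zero elsewhere. In at most $M$ steps, copying alone can turn this row into either $y1_B$ or $t1_B$.

To obtain $y1_B$, pass $y$ backward along the cycle through $B$. To obtain $t1_B$ in the first case, let $a$ copy its successor on the cycle. In the second case, let $a$ and $c$ both copy their successors on the cycle. This leaves a single zero on the cycle, at $a$. Then let all modes of the cycle copy their successors until the zero returns to $c$.

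Now take $\xi$ uniform on $\{1,2,3\}$, and suppose that every row equals $t1_B$. We define a *round* of $M+1$ steps.

In the first step, let $a$ copy $c$ in row 3, and project onto the span of $1$ and $\xi$. Column $a$ becomes $t(7/6,2/3,1/6)'$, and the other columns are unchanged. In the next $M$ steps, turn row 1 into $(7t/6)1_B$ and the other rows into $t1_B$. End the last step by projecting onto the constants.

Every row now equals $(19t/18)1_B$. One initial step, with the zero subspace, produces $t=1$. Repeating the round and applying Lemma 2 proves the bound.

*The complete graph.* Let $\xi$ be a uniform permutation of $\{1,\ldots,M\}$, and call $\xi(i)$ the rank of mode $i$. For $v\in\Re^M$, let $[v]$ be the matrix with entry $v_{\xi(i)}$ in row $\xi$ and column $i$.

Let $w$ be the centered indicator of the first $\lfloor M/2\rfloor$ ranks, and let $\ell=(1,0,\ldots,0,-1)'$. Then $\ell'w=1$ and $|\ell||w|=\beta$. The unit vector $u$ bisecting $\ell$ and $w$ has zero sum, and

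$$(\ell'u)(w'u)=\tfrac12\big(|\ell||w|+\ell'w\big)=\rho_M.$$

If $v$ has zero sum, then $E[v_{\xi(i)}u_{\xi(j)}]$ equals $v'u/M$ for $i=j$, and $-v'u/(M(M-1))$ otherwise. Therefore, projection onto the span of the constants and the columns of $[u]$ maps $[v]$ to $(v'u)[u]$.

Let the modes with the first $\lfloor M/2\rfloor$ ranks copy the mode of rank 1, and let the others copy the mode of rank $M$. Up to a constant added to all entries, this maps $[u]$ to $(\ell'u)[w]$. The projection then gives $\rho_M[u]$, again up to a constant.

The columns of $[u]$ have mean zero and norm $M^{-1/2}$, so one step produces $[u]$ from the zero matrix. After $s$ further steps, every column has norm at least $\rho_M^s/\sqrt M$. Lemma 2 completes the proof. **Q.E.D.**

The rate $\rho_3$ also appears in an ordinary switching problem, with all moves available before expiration and a cost of one for each switch. Take $M=3$, and add to $\xi$ an independent fair sign $\chi$, also held fixed. Charge a running cost of two for selecting the mode of rank 2. Let $v=(-1/2,-1,0)'$, and let the payment at expiration be $[v]+\eta\chi[w]$, for a small $\eta>0$.

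With continuation values $[v]$, it is optimal for rank 2 to move to rank 3 and for the other ranks to stay. These choices reproduce $[v]$, and each wins by a margin of at least $1/2$. Thus $Q_n=[v]+\eta\chi[w]$ for $1\le n<N$.

Use as features all functions of $\xi$, together with $\chi$ and the columns of $\chi[u]$. Then $\epsilon\le\eta$. The calculation above gives

$$\operatorname{osc}(\tilde Q_{N-s}-[v])=\eta\rho_3^s$$

up to and including the first $s$ at which this exceeds $1/2$. The fitted continuation values therefore acquire an error of order one within $O(\log(1/\eta))$ dates.

## VI. The Use of Simulated Trajectories

In practice, one simulates $m$ independent trajectories and uses them at every date. Starting from $\hat Q_N=0$, the function $\hat Q_n^i$ is a least-squares fit to the sampled values of $(T_{n+1}\hat Q_{n+1})^i(x_{n+1})$, using at most $K$ features of $x_n$. Only the fitted values on the sample affect $\hat Q_0$, so the coefficients need not be unique.

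Suppose that $\sigma^2$ bounds the conditional variance of $(T_{n+1}Q_{n+1})^i(x_{n+1})$ given $x_n$, for all dates, modes, and states. The classification carries over to this algorithm.

*Theorem 4:*

1) If $\Gamma$ is tame and has depth $L$, then for every mode $i$,
$$\big(E|\hat Q_0^i-Q_0^i|^2\big)^{1/2}\le CN^{L/2}\Big(\epsilon+\sigma\sqrt{NK/m}\Big).$$

2) There is an absolute constant $m_0$ with the following property. If $\Gamma$ is not tame and $N\ge2$, there are a problem with $\epsilon=0$, $\sigma=1$, and $K=3$, and a mode $i$, such that for every $m\ge m_0$,
$$|\hat Q_0^i-Q_0^i|\ge\frac{1}{2\sqrt m}\left(\frac{21}{20}\right)^{\lfloor(N-2)/(M+1)\rfloor}$$
with probability at least $1/2$.

*Proof:* For the first part, identify functions with their vectors of sampled values, under the root-mean-square norm. Let $\hat\Pi_n$ be the empirical projection, and let $\hat e_n=\hat Q_n-Q_n$. As in (3),

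$$\hat e_n=\hat\Pi_n\theta_{n+1}\hat e_{n+1}+\hat z_n+\hat\Pi_nw_n,$$

where $\hat z_n=\hat\Pi_nQ_n-Q_n$, and $w_n$ collects the sampled values of $(T_{n+1}Q_{n+1})(x_{n+1})-Q_n(x_n)$.

On the sample, $\hat\Pi_nQ_n^i$ fits $Q_n^i$ at least as well as $\Pi_nQ_n^i$ does. Hence $E\|\hat z_n^i\|^2\le\epsilon^2$. Given the sampled states at date $n$, the entries of $w_n^i$ are independent and centered, and $\hat\Pi_n$ is a fixed projection of rank at most $K$. Hence $E\|\hat\Pi_nw_n^i\|^2\le K\sigma^2/m$.

Fix the sample and the resulting matrices $\theta_n$. The recursion is then linear. Its solution is the sum of the response to the sequence $\hat z_n$ and the $N$ responses to the individual terms $\hat\Pi_kw_k$.

Each response satisfies (4). For the first, this follows from orthogonality. For the response to $\hat\Pi_kw_k$, which vanishes at dates after $k$, take $z_k=\hat\Pi_kw_k$ and $z_n=0$ for $n\neq k$. Lemma 1 and Minkowski's inequality now bound the root-mean-square error by

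$$CN^{(L-1)/2}\Big(\sqrt N\,\epsilon+N\sigma\sqrt{K/m}\Big).$$

For the second part, let $x_1=\cdots=x_{N-1}=\xi$ be uniform on $\{1,2,3\}$, and let $x_N$ be an independent fair sign. Take $B$ as in the proof of Theorem 3. At date $N$, all modes stay and those in $B$ receive $x_N$. There are no other payments, so $Q_n=0$ for every $n$, and $\epsilon=0$.

At date $N-1$, regress on the constants. This gives $\hat Q_{N-1}=\bar x1_B$, where $\bar x$ is the sample mean of the signs. At earlier dates, prescribe the moves and features of $k=\lfloor(N-2)/(M+1)\rfloor$ rounds, followed by trivial steps.

If all three values of $\xi$ occur in the sample, every round multiplies the matrix by the same number $\hat\rho$. Thus $\hat Q_0^i=\hat\rho^{\,k}\bar x$ for $i\in B$. The number $\hat\rho$ is a continuous function of the three empirical frequencies, does not depend on $\Gamma$ or $N$, and equals $19/18$ at the uniform distribution.

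As $m\to\infty$, the probability that all three values occur and $\hat\rho\ge21/20$ tends to one. By the central limit theorem, the probability that $|\bar x|\ge1/(2\sqrt m)$ tends to a number greater than $0.6$. The conclusion follows. **Q.E.D.**

## VII. Conclusion

Weighting the regressions by the distribution of the state process prevents exponential growth of the error, for all cash flows and features, exactly when the exercise graph is tame. The worst error then has order $N^{L/2}\epsilon$. For every other graph, the method can require exponentially many trajectories even when the features represent the continuation values exactly.

These are worst-case statements about value iteration. They do not exclude better behavior for specially structured cash flows, such as identical exercise rights, and they do not address regression on realized cash flows as in [7]. We have not determined the exact exponential base for general graphs that are neither tame nor complete.
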